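# Clock Jitter in High-Resolution OFDM Channel Estimation: A Squared-Logarithm Law for the Slow ADC

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sparse channel can be estimated on a fine delay grid by pairing a fast DAC with a slow ADC. We study how far the DAC can be accelerated when the ADC samples have independent timing errors spread over $J$ DAC periods. Let $N$ and $M$ be the DAC and ADC speeds. We consider $S$ paths with random delays and phases, a fixed SNR, and a delay spread that is a fixed fraction of the symbol. The task is to detect most delays, up to a common shift. White Gaussian and random-phase pilots need $M=\Omega(SJ\log(N/S))$. Every pilot of unit average power and peak power $O(S)$ needs $M=\Omega(S\log(N/S)+S\log^2J)$. When every path has power $\Omega(1/S)$, we match the latter bound in two cases. If one path carries a fixed share of the power, a constant-envelope pilot and a fast estimator attain it. Otherwise, a multiband pilot and an exhaustive search attain it for $J=N^{\Omega(1)}$ and $S\ge\log N$.**

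## I. Introduction

The delay resolution of an OFDM channel estimate is ordinarily set by the receiver's analog-to-digital converter (ADC). Meng, Yin, Li, Nguyen and Han [1] proposed letting the transmitter's digital-to-analog converter (DAC) set it instead. They proved that $M=O(S^2\log(N/S))$ samples of a Gaussian pilot determine an $S$-sparse channel at resolution $N$. The resolution can thus grow exponentially with the ADC speed, and the authors concluded that it can be raised without changing the ADC.

Later work improved the dependence on $S$. Krahmer, Mendelson and Rauhut [2] obtained $O(S\log^2S\log^2N)$. Mendelson, Rauhut and Ward [3] reached $O(S\log(N/S))$ for randomly placed samples and $S\lesssim\sqrt{N/\log N}$. The slow-ADC architecture is pursued in [4], and limits on support detection with unstructured matrices appear in [5], [6]. In these works the receiver knows the measurement matrix exactly.

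However, an unchanged ADC keeps its timing jitter, one of the basic limitations of converters [7]. Measured in DAC periods, this jitter grows with the DAC speed. Estimation from jittered samples is studied in [8]. To our knowledge, the effect of jitter on the sample complexity of the architecture of [1] has not been determined.

We obtain three results, in the model of Section II.

- For both pilot types of [1], jitter of $J$ periods multiplies the usual lower bound by $J$ (Theorem 1).
- No peak-limited pilot avoids a cost of order $S\log^2J$ (Theorem 2). This is our main result. It excludes the compressive sensing rate $S\log(N/S)$ whenever $\log^2J\gg\log(N/S)$.
- Pilots with logarithmically many tones or bands attain this bound, under the conditions given in the abstract (Theorems 3 and 4).

Section II gives the model. Section III proves the lower bounds, and Section IV constructs the pilots and estimators. Section V compares the resulting resolutions, and Section VI concludes.

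## II. System Model

Let $N=LM$, where $L$ and $M\ge4$ are powers of two, and let $2\le S\le M$. Time is counted in DAC periods modulo $N$. We write $e_k(t)=\exp(2\pi\mathrm i kt/N)$ and use natural logarithms. Fix constants $\gamma>0$, $\rho\in(0,1]$ and $\kappa\ge1$.

The delays $n_1,\dots,n_S$ are independent and uniform on $\{0,\dots,\tilde N-1\}$, where $\tilde N\in[\rho N,N]$ is a multiple of $L$. The gains $\alpha_p$ have independent uniform phases and deterministic powers $P_p=|\alpha_p|^2$, with
$$P_1\ge\dots\ge P_S>0,\qquad \sum_pP_p=\gamma .$$
We denote the channel by $h$. For a pilot $x\in\mathbb C^N$, the ADC outputs
$$y_m=\sum_{p=1}^S\alpha_p\,x(mL+\tau_m-n_p)+\xi_m,\qquad 0\le m<M, \tag{1}$$
with i.i.d. noise $\xi_m\sim\mathcal{CN}(0,1)$. The timing errors $\tau_m$ are unobserved i.i.d. integers with
$$|\tau_m|\le J,\qquad \max_i\mathbb P(\tau_m=i)\le\kappa/J,\qquad 2\le J\le L. \tag{2}$$
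Uniform and triangular jitter are examples. The pilot, delays, phases, jitter and noise are independent. Setting $\tau_m=0$ gives the measurements of [1].

A pilot is *admissible* if
$$\|x\|_2^2\le N,\qquad \|x\|_\infty^2\le\kappa S. \tag{3}$$
A random pilot is admissible if every realization is. The receiver knows $x$ and returns a list $\Lambda\subset\mathbb Z_N$ with $|\Lambda|\le S$. Its *score* is
$$\max_{u\in\mathbb Z_N}\ \frac1S\,\#\{p:\ n_p+u\in\Lambda\},$$
and the probability of detection (POD) is the expected score. Since a common shift is forgiven, our lower bounds do not come from uncertainty about the time origin.

Unless stated otherwise, $c$, $C$ and $J_0$ are positive constants depending only on $\gamma,\rho,\kappa$. Their values may change between occurrences.

## III. Lower Bounds on the ADC Speed

We first convert detection into a requirement on mutual information. We then bound the information available, first with white pilots and then with arbitrary admissible pilots.

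### A. From Detection to Information

Call path $p$ *weak* if $p>S/2$ and *strong* otherwise. A weak path has $P_p\le2\gamma/S$. Let $\mathbf n$ list the weak delays, and let $\Theta$ consist of the pilot, all gains and the strong delays.

Choose a power of two $D\in(\sqrt J/2,\sqrt J]$. Write each weak delay as $n_p=\bar n_p+d_p$, with $D\mid\bar n_p$ and $0\le d_p<D$. We call $[\bar n_p,\bar n_p+D)$ its *window*.

Suppose that $\mathrm{POD}\ge0.9$. With probability at least $1/2$, the score is at least $0.8$. In that event the best shift matches a strong path, so it is one of at most $S^2$ values determined by $\Lambda$ and $\Theta$. It also matches at least $0.3S$ weak paths. If $\Lambda$ were independent of $\mathbf n$ given $\Theta$, the event would have probability at most
$$S^2\,2^S(S/\tilde N)^{S/4}.$$

A weak path shares its window with another weak path with probability at most $SD/\tilde N\le1/(\rho\sqrt J)$. Hence, for large $J$, with probability at least $1/4$ one of these shifts matches $s=\lceil S/4\rceil$ weak paths in distinct windows. These windows contain at most $S$ points of the shifted list in total. If $\Lambda$ were independent of $\mathbf d$ given $(\Theta,\bar{\mathbf n})$, the AM–GM inequality would bound the probability of this event by
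$$S^2\,2^S\big(S/(sD)\big)^s\le8^S(4/D)^{S/4}.$$

By data processing, an event with probability at least $1/4$ under one law and at most $q$ under another forces their KL divergence to be at least $\frac14\log(1/q)-\log2$. Since $N/S\ge L$, we obtain the following.

*Lemma 1:* Suppose that $\mathrm{POD}\ge0.9$.

(a) If $L\ge J_0$, then $I(\mathbf n;y\mid\Theta)\ge cS\log(N/S)$.

(b) If $J\ge J_0$, then $I(\mathbf d;y\mid\Theta,\bar{\mathbf n})\ge cS\log J$.

If $\|x\|_2^2\le N$, the signal in (1) has mean power at most $\gamma/\rho$. Thus $I(\mathbf n;y\mid\Theta)\le M\log(1+\gamma/\rho)$. Part (a) then gives the familiar bound
$$M\ge cS\log(N/S), \tag{4}$$
with or without jitter.

### B. White Pilots

After normalization, the pilots of [1] are $x(t)=N^{-1/2}\sum_kX_ke_k(t)$. The $X_k$ are i.i.d. and either $\mathcal{CN}(0,1)$ (type (i)) or uniform on the unit circle (type (ii)).

Let $f_m$ be the density of $y_m$ given $(x,h)$, and let $q$ be the $\mathcal{CN}(0,1+\gamma)$ density. The samples are independent given $(x,h)$, so
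$$I(\mathbf n;y\mid\Theta)\le\sum_m\mathbb E\,\mathrm{KL}(f_m\|q). \tag{5}$$
We show that each term is $O(1/J)$.

**Step 1.** Put $H_k=\sum_p\alpha_pe_k(-n_p)$. Given $h$, the noiseless output $z(t)=N^{-1/2}\sum_kX_kH_ke_k(t)$ has autocovariance
$$R(u)=\sum_{p,p'}\alpha_p\bar\alpha_{p'}\mathbf 1\{n_p-n_{p'}\equiv u\}.$$
The products $\alpha_p\bar\alpha_{p'}$ with $p\ne p'$ are centered and orthogonal. Therefore $R(0)-\gamma$ and each $R(u)$, $u\not\equiv0$, have mean zero and second moment at most $\gamma^2/\tilde N$.

Let $\mathcal G=\{R(0)\le\gamma+1/4\}$. Outside $\mathcal G$, convexity gives
$$\mathbb E_x\mathrm{KL}(f_m\|q)\le C(1+R(0))\le C(R(0)-\gamma)^2 .$$
These channels contribute $O(1/N)$ to each term of (5).

**Step 2.** Let $\tau,\tau'$ be independent timing errors. A Gaussian integral gives
$$\mathrm{KL}(f_m\|q)\le\int\frac{f_m^2}{q}-1=\mathbb E_{\tau,\tau'}\,\mathcal K\big(z(mL+\tau),z(mL+\tau')\big)-1,$$
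where
$$\mathcal K(z,z')=\frac{(1+\gamma)^2}{1+2\gamma}\exp\left(\frac{|(z+z')/2|^2}{\gamma+1/2}-\frac{|z-z'|^2}{2}\right).$$

For type (i), $\mathbb E_x\mathcal K=\Phi(R(0),R(\tau-\tau'))$, where $\Phi$ is the reciprocal of a polynomial in the real and imaginary parts of its arguments. It is bounded on the compact convex set $\{(s,r):|r|\le s\le\gamma+1/4\}$, so its first and second derivatives are bounded there. Also, $\Phi(\gamma,0)=1$.

The event $\tau=\tau'$ contributes $O(1/J)$. For $\tau\ne\tau'$, expand $\Phi$ about $(\gamma,0)$. By Step 1, the remainder contributes $O(1/N)$ and the linear term has mean zero. Restricting the linear term to $\mathcal G$ changes its mean by $O(1/N)$, by Cauchy–Schwarz and $\mathbb P(\mathcal G^c)=O(1/N)$.

**Step 3.** For type (ii), we replace the $X_k$ by Gaussians one at a time. The two laws have the same moments through order three. The fourth derivatives of $\mathcal K$ are at most $C\exp\big(|(z+z')/2|^2/(\gamma+0.4)\big)$.

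For any mixture of the two types, expanding the power gives $\mathbb E|\sum a_kX_k|^{2j}\le j!\,(\sum|a_k|^2)^j$. Hence, on $\mathcal G$,
$$\mathbb E\exp\big(|(z+z')/2|^2/(\gamma+0.3)\big)\le C$$
at every intermediate point of the replacement. By Taylor's formula and Hölder's inequality, the total change in $\mathbb E_x\mathcal K$ is at most $CN^{-2}\sum_k|H_k|^4$. Its mean is $O(1/N)$, because $\mathbb E|H_k|^4\le2\gamma^2$.

Thus (5) is at most $CM/J$, and Lemma 1(a) applies.

*Theorem 1:* Let $J\ge J_0$. With a pilot of type (i) or (ii), any estimator with $\mathrm{POD}\ge0.9$ requires
$$M\ge c\,SJ\log(N/S).$$

### C. Arbitrary Admissible Pilots

The plan is to reveal the whole channel except one delay, and then to supply $\ell$ artificial observations of that delay. They carry $O(\ell)$ nats about its position within its window. Once they are known, the real samples carry only $O(M/(S\ell))$ further nats.

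Fix a weak path $p$, with gain $\alpha$ and delay $n=\bar n+d$. Condition on the pilot, all gains and all other delays. By (3), $|\alpha x(t)|\le\beta:=\sqrt{2\gamma\kappa}$ for all $t$.

**Step 1: splitting the samples.** Write $\xi_m=\xi_m'+\xi_m''$ with independent $\mathcal{CN}(0,1/2)$ parts, and put
$$U_m=\sum_{p'\ne p}\alpha_{p'}x(mL+\tau_m-n_{p'})+\xi'_m,\qquad V_m=\alpha x(mL+\tau_m-n)+\xi_m''.$$
Then $y_m=U_m+V_m$, and $(\tau_m,U_m)$ is independent of $n$. Define
$$\pi_m(k)=\mathbb E[e_k(\tau_m)\mid U_m],\qquad \nu(k)=\frac1M\sum_m\mathbb E|\pi_m(k)|^2 .$$

**Step 2: side information.** For $i=1,\dots,\ell$, independently draw a uniform index $m_i$ and a fresh copy $(\tau_i',U_i')$ of $(\tau_{m_i},U_{m_i})$. Reveal
$$G=(G_1,\dots,G_\ell),\qquad G_i=(m_i,\ U_i',\ \tau_i'-n).$$
The $G_i$ and the pairs $(U_m,V_m)$ are mutually independent given $n$. Moreover, $\bar n$ is a function of $n$, and $U_m$ is independent of $(n,G)$. Therefore
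$$I(d;y\mid\bar n)\le\ell\,I(d;G_1\mid\bar n)+\sum_mI(n;V_m\mid U_m,G). \tag{6}$$

**Step 3: its cost.** Let $\mathsf H$ denote entropy. The integer $\tau_1'-d$ takes at most $3J$ values, and $\mathsf H(\tau'_1)\ge\log(J/\kappa)$. Hence
$$\begin{aligned}I(d;G_1\mid\bar n)&=\mathsf H(\tau_1'-d\mid m_1,U_1')-\mathsf H(\tau_1'\mid m_1,U_1')\\&\le\log(3\kappa)+I(\tau_1';U_1'\mid m_1).\end{aligned} \tag{7}$$
Averaged over the variables on which we conditioned, the last term is at most $\log(1+2\gamma/\rho)$. This follows from the Gaussian capacity bound and Jensen's inequality.

**Step 4: what it predicts.** Let $\pi_i'(k)=\mathbb E[e_k(\tau_i')\mid m_i,U_i']$. The variable $\overline{\pi_i'(k)}\,e_k(\tau_i')$ has mean $\nu(k)$ and second absolute moment $\nu(k)$. Consider the following function of $G$:
$$g_k=\frac1{1+\ell\nu(k)}\sum_{i=1}^\ell\overline{\pi_i'(k)}\,e_k(\tau_i'-n).$$
We have $e_k(-n)-g_k=e_k(-n)\,\delta_k$, where the family $(\delta_k)$ depends only on the fresh draws. Adding squared bias and variance gives
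$$\mathbb E|\delta_k|^2\le\frac{1+\ell\nu(k)}{(1+\ell\nu(k))^2}=\frac1{1+\ell\nu(k)}. \tag{8}$$

**Step 5: what remains.** Let $\varphi$ be the $\mathcal{CN}(0,1/2)$ density and $\varphi_*(v)=\min_{|w|\le\beta}\varphi(v-w)$. For $|w|\le\beta$, set
$$\Psi(w)=\frac{\varphi(\cdot-w)-\varphi}{\sqrt{\varphi_*}}\in L^2(\mathbb C).$$
The function $\sup_{|w|\le\beta}|\nabla\varphi(\cdot-w)|^2/\varphi_*$ is integrable, so $\|\Psi(w)\|^2\le C|w|^2$. Expand $\Psi(\alpha x(t))=\sum_k\psi_ke_k(t)$ with coefficients $\psi_k\in L^2(\mathbb C)$. Parseval's identity and (3) give
$$\sum_k\|\psi_k\|^2\le CP_p. \tag{9}$$

Given $(n,U_m,G)$, the density of $V_m$ is $\varphi+\sqrt{\varphi_*}\,\Gamma_m$, where
$$\Gamma_m=\sum_k\psi_k\,\pi_m(k)\,e_k(mL-n).$$
Given only $(U_m,G)$, the density is a mixture of shifts $\varphi(\cdot-w)$ with $|w|\le\beta$, so it is at least $\varphi_*$. Bounding KL divergence by $\chi^2$ divergence, we get
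$$I(n;V_m\mid U_m,G)\le\mathbb E\big\|\Gamma_m-\mathbb E[\Gamma_m\mid U_m,G]\big\|^2 .$$

The right side can only increase if we replace the conditional mean by $\sum_k\psi_k\pi_m(k)e_k(mL)g_k$. The resulting error is
$$\sum_k\psi_k\,\pi_m(k)\,\delta_k\,e_k(mL-n).$$
Here $n$, $\pi_m$ and $(\delta_k)$ are independent, and the law of $n$ is at most $1/\rho$ times the uniform law on $\mathbb Z_N$. We apply Parseval's identity in $n$, sum over $m$, and use (8) and (9):
$$\sum_mI(n;V_m\mid U_m,G)\le\frac M\rho\sum_k\|\psi_k\|^2\frac{\nu(k)}{1+\ell\nu(k)}\le\frac{CMP_p}{\ell}. \tag{10}$$

Taking $\ell=\lceil\sqrt{MP_p}\,\rceil$ in (6), (7) and (10) proves the following.

*Lemma 2:* For every admissible pilot and every weak path $p$,
$$I\big(d_p;y\mid\Theta,\bar{\mathbf n},(d_{p'})_{p'\ne p}\big)\le C\big(1+\sqrt{MP_p}\big).$$

The $d_p$ are independent given $(\Theta,\bar{\mathbf n})$. Hence $I(\mathbf d;y\mid\Theta,\bar{\mathbf n})$ is at most the sum of these terms, which is at most $C\sqrt{MS}$. We combine this with Lemma 1(b) and (4).

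*Theorem 2:* Let $J\ge J_0$. For every admissible pilot and all path powers, any estimator with $\mathrm{POD}\ge0.9$ requires
$$M\ge c\,S\big(\log(N/S)+\log^2J\big).$$

### D. Intuitive Explanation

The following picture is heuristic and is not used in the proofs. Jitter randomizes the phase of a high-frequency tone. If two paths deliver the same tone in the same sample, their phase difference survives.

Resolving $J$ positions with moderately accurate phases takes about $B=\log J$ tones. Because the delays are unknown, the transmitter cannot arrange for two paths to deliver the same tone. A given tone coincides on both in only about $1/B^2$ of the samples, which explains the square.

### E. Relationship to Existing Techniques

Lemma 1 is a Fano-type reduction of the kind used in support recovery [6]. Steps 2 and 4 of Section III-C adapt the random sampling idea of Croot and Sisask [9] for almost-periods of convolutions. Here each draw comes from a different posterior law of the jitter, so one set of draws serves all $M$ measurements.

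Our constructions use two older ideas: measuring delays with widely spaced bands [10], and using shift-invariant statistics, as in multireference alignment [11]. In the latter problem an entire shifted signal is observed for each shift, whereas (1) provides one scalar.

## IV. Pilot Design and Channel Estimators

In this section, constants may also depend on a power floor $\lambda>0$ and a target error $\varepsilon>0$. We first choose a small $\eta>0$ and then take the constant in the bound on $M$ large. The constants in $O(\eta)$ and $O(\sqrt\eta)$ do not depend on $\eta$.

### A. Choice of Tones

Draw $k_1,\dots,k_B$ independently and uniformly from $\mathbb Z_N$. For $u_0\le N$ and $\sigma>0$, Hoeffding's inequality shows that
$$\Big|\frac1B\sum_{b=1}^Be_{k_b}(u)\Big|\le\sigma\quad\text{for all }0<|u|<u_0 \tag{11}$$
holds with probability at least $1-4u_0e^{-B\sigma^2/4}$.

### B. A Hopping Pilot and Its Estimator

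Let $Q\in[J/\eta,2J/\eta)$ be a power of two, and let $B=\lceil17\log(8Q)\rceil$. For $M/S$ large we have $\tilde N/Q\ge S/\eta$. Fix tones satisfying (11) with $\sigma=1/2$ and $u_0=2Q$, and set $k_0=0$. The pilot is
$$x(tQ+r)=\zeta_t\,e_{k_{b_t}}(r),\qquad t\in\mathbb Z_{N/Q},\quad 0\le r<Q. \tag{12}$$
The $\zeta_t$ are uniform on $\{(\pm1\pm\mathrm i)/\sqrt2\}$. Each hop $b_t$ equals $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,B\}$. All choices are independent. The pilot has unit modulus, so it is admissible.

We keep the samples whose nominal times have the form $tQ$ and index them by $t\in\mathcal T$. Their number is $M'=\min(M,N/Q)\ge\eta M/2$. We call the coarse delays $j\in\mathbb Z_{N/Q}$ *cells*. For $j\ne j'$ and $1\le b\le B$, define
$$T_b(j,j')=\frac{4B^2}{M'}\sum_{t\in\mathcal T}|y_t|^2\,\bar\zeta_{t-j}\,\zeta_{t-j'}\,\mathbf 1\{b_{t-j}=b_{t-j'}=b\}. \tag{13}$$

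**Algorithm 1**

1. For each cell $j$, let $a_j$ be the average of $y_t\bar\zeta_{t-j}$ over the $t\in\mathcal T$ with $b_{t-j}=0$. An empty average is zero.
2. Keep the $S$ cells with the largest $|a_j|$. Let $j_*$ maximize $|a_j|$.
3. Set $u_{j_*}=0$. For every other kept cell, let $u_j$ maximize $\big|\sum_bT_b(j,j_*)e_{k_b}(-u)\big|$ over $|u|<Q$.
4. Return $\Lambda=\{(j-j_*)Q-u_j:\ j\text{ kept}\}$.

### C. Performance and Complexity Analysis

Assume that $P_1\ge\lambda$, $P_S\ge\lambda/S$ and $M\ge CS(\log(N/S)+\log^2J)$.

**Step 1: regular paths.** Write $n_p\equiv j_pQ-r_p$ with $0\le r_p<Q$. Call path $p$ and its cell *regular* if $J\le r_p<Q-J$ and no other path has its cell in $j_p+\{-1,0,1\}$. Each path is irregular with probability at most $7\eta$.

Under any jitter, a regular path acts only through its own cell. An irregular path may also act through the two adjacent cells. Let $A_j$ be the sum of $|\alpha_p|$ over the paths that can act through $j$ in this sense. Then
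$$y_t=\sum_j\beta_{t,j}\zeta_{t-j}+\xi_t,\qquad|\beta_{t,j}|\le A_j,$$
where the $\beta_{t,j}$ do not depend on $\zeta$. For a regular path,
$$\beta_{t,j_p}=\alpha_p\,e_{k_b}(r_p+\tau_t),\qquad b=b_{t-j_p}. \tag{14}$$

The sum of $A_j^2$ over the cells that are not regular is at most
$$3\sum_{p\text{ irregular}}P_p+3\sum_{p\ne p'}|\alpha_p\alpha_{p'}|\,\mathbf 1\{|j_p-j_{p'}|\le2\},$$
with distances taken cyclically. Its mean is at most $36\eta\gamma$. Thus, with probability $1-O(\sqrt\eta)$, this sum is at most $\sqrt\eta$, at most $\sqrt\eta S$ paths are irregular, and path 1 is regular. Fix such a channel, and fix the jitter.

**Step 2: coarse delays.** The average defining $a_j$ has at least $M'/4$ terms, except with probability $e^{-M'/8}$. Given the hops, its mean $a_j^0$ satisfies $|a_j^0|\le A_j$, and $a^0_{j_p}=\alpha_p$ for regular $p$.

The unnormalized fluctuation is Gaussian noise plus a quadratic form in $\zeta$. That form has squared Frobenius norm at most $M'(\gamma+1)$ and operator norm at most $\sum_jA_j\le3\sqrt{\gamma S}$.

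The Hanson–Wright inequality [12] states that a quadratic form in independent signs, with matrix $\mathbf A$, deviates from its mean by more than $v$ with probability at most $2\exp(-c\min\{v^2/\|\mathbf A\|_F^2,\,v/\|\mathbf A\|\})$. Applied to real and imaginary parts, it gives
$$\mathbb P(|a_j-a_j^0|>v)\le C\exp\big(-cM'\min\{v^2,v/\sqrt S\}\big),\qquad0<v\le1 .$$
This is at most $\eta S/N$ for $v=\eta/\sqrt S$. It is at most $\eta/N$ for $v=\eta$, since $\sqrt S\log(N/S)\ge c\log N$. Hence, with probability $1-O(\sqrt\eta)$, all errors are at most $\eta$, and at most $\sqrt\eta S$ of them exceed $\eta/\sqrt S$.

On this event, all but $\sqrt\eta S$ regular cells have $|a_j|\ge\frac34\sqrt{\lambda/S}$, and only $O(\sqrt\eta)S$ other cells reach that level. The algorithm therefore keeps the cells of $(1-O(\sqrt\eta))S$ regular paths.

Also $A_{j_*}\ge\sqrt\lambda-2\eta$. For small $\eta$, it follows that $j_*$ is the cell of a regular path $p'$ with $P_{p'}\ge\lambda/4$. There are at most $4\gamma/\lambda$ such paths.

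**Step 3: fine delays.** Fix such a path $p'$ and a regular path $p\ne p'$. Put $j=j_p$ and $j'=j_{p'}$, and let $\chi_t$ be the indicator in (13).

Given the hops and noise, expand $|y_t|^2\bar\zeta_{t-j}\zeta_{t-j'}$ into monomials in $\zeta$, reducing exponents modulo four. Distinct reduced monomials are orthogonal. The constant term is $\beta_{t,j}\bar\beta_{t,j'}$. When $\chi_t=1$, equation (14) shows that it equals
$$\alpha_p\bar\alpha_{p'}\,e_{k_b}(r_p-r_{p'}),$$
so the jitter has cancelled.

Every other monomial involves at most four variables, including $\zeta_{t-j}$ or $\zeta_{t-j'}$. It can therefore arise from at most eight values of $t$. By orthogonality and Cauchy–Schwarz, the variance of the sum in (13), given the hops, is at most
$$8\sum_t\chi_t\,\mathbb E\big[|y_t|^4\mid\text{hops}\big]\le C\sum_t\chi_t .$$
Each $\chi_t$ has mean $1/(4B^2)$ and is correlated with at most two others. Consequently,
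$$\mathbb E\big|T_b(j,j')-\alpha_p\bar\alpha_{p'}e_{k_b}(r_p-r_{p'})\big|^2\le CB^2/M' .$$

Suppose the absolute error, averaged over $b$, is below $|\alpha_p\alpha_{p'}|/4$. By (11), the search in line 3 then returns $r_p-r_{p'}$, and line 4 outputs $n_p-n_{p'}$. By Markov's inequality, this fails with probability at most $CSB^2/M'\le\eta$. Summing over $p$ and the possible $p'$, the expected number of failures is $O(\eta)S$. Thus $\mathrm{POD}\ge1-O(\sqrt\eta)$.

Line 1 uses two cyclic correlations. The statistics (13) cost $O(SM)$ in total, and the searches cost $O(SQB)=O(N\log N)$.

*Theorem 3:* Let $P_1\ge\lambda$ and $P_S\ge\lambda/S$. There is $C=C(\gamma,\rho,\lambda,\varepsilon)$ such that, if
$$M\ge CS\big(\log(N/S)+\log^2J\big),$$
then the pilot (12) and Algorithm 1 achieve $\mathrm{POD}\ge1-\varepsilon$ in $O(N\log N+SM)$ operations. In place of (2), the jitter may be any fixed sequence with $|\tau_m|\le J$, where $2\le J\le L$.

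For a fixed number of paths with fixed positive powers, both conditions on the powers hold automatically.

### D. Channels Without a Dominant Path

We now drop the condition on $P_1$. Assume that $P_S\ge\lambda/S$, that $J\ge N^\theta$ for a fixed $\theta>0$, and that $M\ge CS\log^2N$. Taking $C$ large also forces $N$ to be large. The receiver is given the path powers and the jitter law.

**Step 1: the pilot.** Put $W=\lfloor N/(16J)\rfloor$ and $w(k)=(W-|k|)_+/W^2$. The Fejér kernel $K(u)=\sum_kw(k)e_k(u)$ is positive semidefinite and satisfies
$$0\le K\le K(0)=1,\qquad \sum_uK(u)=N/W .$$

Let $B=\lceil8\eta^{-2}\log N\rceil$. Since $B^2/J\to0$, we can choose tones satisfying (11) with $\sigma=\eta$ and $u_0=N$ such that the bands $w(\cdot-k_b)$ are disjoint. With i.i.d. $X_k\sim\mathcal{CN}(0,1)$, set
$$x(t)=\sum_k\sqrt{\mu_k}\,X_ke_k(t),\qquad\mu_k=\frac1{2B}\sum_bw(k-k_b). \tag{15}$$
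With probability $1-o(1)$, we have $\|x\|_2^2\le N$ and $\|x\|_\infty^2\le\log N$.

**Step 2: candidates.** Let $\mathcal H$ consist of the channels with the given powers, with phases in $(2\pi/N^2)\mathbb Z$, and with
$$\max_k|H_k|^2\le8\gamma\log N,\qquad\sum_{p\ne p'}\sqrt{P_pP_{p'}}\,K(n_p-n_{p'})\le\eta\gamma. \tag{16}$$
Then $|\mathcal H|\le N^{3S}$.

Let $h^\circ$ be the true channel with its phases rounded to this grid. By Hoeffding's inequality, the first condition fails for $h^\circ$ with probability at most $4/N$. The sum in the second has mean at most $\gamma S/(\rho W)=o(1)$. So $h^\circ\in\mathcal H$ with probability $1-o(1)$, and we fix such a channel.

For any channel $h'$, define
$$F_m(h')=\mathbb E_\tau\Big|\sum_p\alpha'_p\,x(mL+\tau-n'_p)\Big|^2 .$$
Then $\mathbb E[|y_m|^2\mid x,h]=1+F_m(h)$. Rounding changes each $H_k$ by at most $\pi\sqrt{\gamma S}/N^2$, so
$$\mathbb E_x\sum_m|F_m(h)-F_m(h^\circ)|\le2\pi\gamma. \tag{17}$$

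**Step 3: separation in one sample.** Call $h'\in\mathcal H$ *far* if its set of delays has score below $1-\varepsilon/2$. For such a channel, let
$$v_b=\big(\sqrt{w(k-k_b)}\,H^\circ_k\big)_k,$$
and define $v_b'$ from $h'$ in the same way. By (16), both vectors have squared norm within $\eta\gamma$ of $\gamma$. Moreover,
$$\langle v_b,v_b'\rangle=\sum_u\varrho(u)K(u)e_{k_b}(u),\qquad\varrho(u)=\sum_{n'_{p'}-n_p\equiv u}\alpha^\circ_p\,\overline{\alpha'_{p'}} .$$

Cauchy–Schwarz for the kernel $K$, together with (16), gives $\sum_u|\varrho(u)|K(u)\le(1+\eta)\gamma$. Every shift leaves power at least $\varepsilon\lambda/2$ unmatched, so Cauchy–Schwarz and (16) also give $|\varrho(u)|\le(1+\eta)\gamma-\varepsilon\lambda/4$. By (11),
$$\frac1B\sum_b|\langle v_b,v_b'\rangle|^2\le\sum_u|\varrho(u)K(u)|^2+\eta\Big(\sum_u|\varrho(u)|K(u)\Big)^2\le\gamma^2-\frac{\gamma\varepsilon\lambda}4+O(\eta).$$

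The difference $Z_m=F_m(h^\circ)-F_m(h')$ is a Hermitian form in $X$, so its variance is its squared Frobenius norm. For $k,k'$ in the same band, $|\mathbb Ee_{k-k'}(\tau)|\ge\cos(\pi/4)$. Keeping only these entries and taking $\eta$ small, we obtain
$$\mathbb EZ_m^2\ge\frac1{8B^2}\sum_b\Big(\|v_b\|^4+\|v_b'\|^4-2|\langle v_b,v_b'\rangle|^2\Big)\ge\frac cB .$$
Gaussian polynomials of degree two satisfy $\mathbb EZ^4\le81(\mathbb EZ^2)^2$ [13]. By the Paley–Zygmund inequality, $|Z_m|\ge c/\sqrt B$ with probability at least $1/324$.

**Step 4: uniform separation.** Each candidate has $\mathbb EF_m\le\gamma$. Put $\bar F_m=\min\{F_m,1300\gamma\}$. Step 3 and Markov's inequality show that
$$Y=\sum_m|\bar F_m(h^\circ)-\bar F_m(h')|\quad\text{satisfies}\quad\mathbb EY\ge cM/\sqrt B .$$

Each time instant is within $J$ of at most three nominal sampling times. By (2), (16) and Parseval's identity, every candidate satisfies
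$$\sum_mF_m\le\frac{3\kappa N}J\sum_k\mu_k|H_k|^2|X_k|^2\le C\|X\|^2 .$$
Each $\sqrt{F_m}$ is a seminorm in $X$, so $Y$ is $C\sqrt M$-Lipschitz.

A function of standard Gaussians with Lipschitz constant $a$ falls $v$ below its mean with probability at most $e^{-v^2/(2a^2)}$ [14]. Hence there is $c_1>0$ such that, except with probability $N^{3S}e^{-cM/B}=o(1)$,
$$\sum_m|F_m(h^\circ)-F_m(h')|\ge c_1M/\sqrt B\quad\text{for every far }h'. \tag{18}$$

**Step 5: selection.** We use Yatracos's minimum distance rule [15]. Let $\mathcal S$ contain the at most $N^{6S}$ sign vectors of the differences $F(h')-F(h'')$, for $h',h''\in\mathcal H$. Return the delays of a candidate minimizing
$$\Delta(h')=\max_{s\in\mathcal S}\Big|\sum_ms_m\big(|y_m|^2-1-F_m(h')\big)\Big| .$$

Given $h$ alone, $y_m$ is Gaussian with variance at most $1+\gamma$. With probability at least $1-\eta$ over the pilot, therefore,
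$$\sum_m\mathbb E\big[e^{|y_m|^2/(2+2\gamma)}\mid x,h\big]\le2M/\eta .$$
This gives the moment condition $\sum_m\mathbb E[|y_m|^{2j}\mid x,h]\le j!\,C^jM$ of Bernstein's inequality [14]. The samples are independent given $(x,h)$. Thus, for each $s\in\mathcal S$, the centered signed sum exceeds $c_1M/(4\sqrt B)$ in modulus with probability at most $2e^{-cM/B}$.

A union bound and (17) give $\Delta(h^\circ)\le c_1M/(3\sqrt B)$ with probability $1-\eta-o(1)$. By (18), every far candidate then has $\Delta(h')\ge2c_1M/(3\sqrt B)$ and is not selected. Finally, by averaging, we can fix one realization of the pilot that meets the power bounds and the POD bound.

*Theorem 4:* Let $P_S\ge\lambda/S$ and $J\ge N^\theta$. There is $C=C(\gamma,\rho,\kappa,\lambda,\theta,\varepsilon)$ such that, if $M\ge CS\log^2N$, some pilot with $\|x\|_2^2\le N$ and $\|x\|_\infty^2\le\log N$ achieves $\mathrm{POD}\ge1-\varepsilon$. The estimator uses the path powers, the jitter law and an exhaustive search. The pilot is admissible if $S\ge\log N$.

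## V. Comparison of Attainable Resolutions

An unchanged ADC has jitter equal to a fixed fraction of its own period. This corresponds to $J=\lfloor\delta L\rfloor$ for a fixed $\delta\in(0,1]$. Let $L^*$ be the largest DAC/ADC speed ratio at which $\mathrm{POD}\ge0.9$ is attainable. Substituting $\log(N/S)=\log L+\log(M/S)$ into our bounds gives the following.

*Corollary 1:* Let $P_1\ge\lambda$ and $P_S\ge\lambda/S$, and let $M/S$ be sufficiently large. With constants depending on $\gamma,\rho,\kappa,\lambda,\delta$:

| ADC clock | Pilot | Largest speed ratio | Source |
|---|---|---|---|
| No jitter | Best admissible | $\log L^*=\Theta(M/S)$ | (4); Theorem 3 with $J=2$ |
| $J=\lfloor\delta L\rfloor$ | Best admissible | $\log L^*=\Theta(\sqrt{M/S})$ | Theorems 2 and 3 |
| $J=\lfloor\delta L\rfloor$ | Type (i) or (ii) | $L^*\log L^*=O(M/S)$ | Theorem 1 |

Theorems 2 and 4 also cover channels without a dominant path, such as those with equal powers.

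*Corollary 2:* Let $P_S\ge\lambda/S$, $S\ge\log N$ and $J\ge N^\theta$, with $N$ large. Over all admissible pilots and all estimators, $M=\Theta(S\log^2N)$ samples are necessary and sufficient for $\mathrm{POD}\ge0.9$.

## VI. Conclusions

A fast DAC can resolve relative delays far below the timing error of a slow ADC, but the pilot must be designed for the purpose. Under the conditions of Corollary 1, white pilots give a speed ratio at most linear in $M/S$. The best admissible pilots give $\exp(\Theta(\sqrt{M/S}))$, compared with $\exp(\Theta(M/S))$ for an ideal clock.

Our constants are not optimized, and the results make no numerical prediction for small ratios such as the $L=16$ simulated in [1]. We have not shown that Theorem 2 holds without a peak-power limit. We also do not know whether the rate of Theorem 4 can be reached in polynomial time.

## References

[1] J. Meng, W. Yin, Y. Li, N. T. Nguyen, and Z. Han, "Compressive sensing based high-resolution channel estimation for OFDM system," *IEEE J. Sel. Topics Signal Process.*, vol. 6, no. 1, 2012.

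[2] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[3] S. Mendelson, H. Rauhut, and R. Ward, "Improved bounds for sparse recovery from subsampled random convolutions," arXiv:1610.04983.

[4] G. Gui, A. Kuang, and L. Wang, "Low-speed ADC sampling based high-resolution compressive channel estimation," arXiv:1207.6742.

[5] A. K. Fletcher, S. Rangan, and V. K. Goyal, "On-off random access channels: A compressed sensing framework," arXiv:0903.1022.

[6] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," arXiv:1501.07440.

[7] R. H. Walden, "Analog-to-digital converter survey and analysis," *IEEE J. Sel. Areas Commun.*, vol. 17, no. 4, 1999.

[8] D. S. Weller and V. K. Goyal, "On the estimation of nonrandom signal coefficients from jittered samples," arXiv:1007.5034.

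[9] E. Croot and O. Sisask, "A probabilistic technique for finding almost-periods of convolutions," *Geom. Funct. Anal.*, vol. 20, 2010.

[10] A. E. E. Rogers, "Very long baseline interferometry with large effective bandwidth for phase-delay measurements," *Radio Science*, vol. 5, 1970.

[11] A. S. Bandeira, J. Niles-Weed, and P. Rigollet, "Optimal rates of estimation for multi-reference alignment," *Math. Stat. Learn.*, vol. 2, 2019.

[12] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[13] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[15] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, vol. 13, 1985.
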